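# Learning noisy-OR networks of bounded in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to learn *noisy-OR networks*, in which many independent hidden causes act on $n$ observed bits. We assume that each bit has at most $k=O(1)$ causes and that each cause has prior probability at most $1-\gamma$. The graph, the number of causes and the weights are unknown and otherwise arbitrary. We learn every such network to $\ell_1$ error $\epsilon$ in time $\mathrm{poly}(n/(\epsilon\gamma))$, using a hypothesis network in which some priors may be negative.

The hypothesis is a true noisy-OR network if each cause either has a prior below a constant or has more than a constant number of children of weight at least $\gamma$. If each observed bit is 1 with probability below a constant, we obtain an efficient sampler. These constants depend only on $k$. We also show that, for some constants $k$ and $\gamma$, no polynomial time learner can always output a true noisy-OR network, of any size, unless NP = RP.

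## 1 Introduction

**1.1 Framework and motivation.** A *cause* $c$ consists of a *prior* $p_c\in[0,1]$ and *weights* $w_{c1},\dots,w_{cn}\in[0,1]$. It is active with probability $p_c$. An active cause turns on each *finding* $j\in[n]$ independently with probability $w_{cj}$. The findings with $w_{cj}>0$ are its *children*.

A *noisy-OR network* $\mathcal N$ is a finite collection of independent causes. It defines a distribution $P_{\mathcal N}$ over $\{0,1\}^n$, where $x_j=1$ if some cause turns on $j$. Write $f_{cj}=1-w_{cj}$ and $f_c^S=\prod_{j\in S}f_{cj}$. By inclusion–exclusion, the distribution is determined by

$$g_{\mathcal N}(S):=\Pr[x_j=0\text{ for all }j\in S]=\prod_{c\in\mathcal N}\bigl(1-p_c+p_cf_c^S\bigr).\tag{1}$$

A *$k$-network* is a network in which each finding is a child of at most $k$ causes. Background noise, or "leak", counts as a cause with one child. We ignore childless causes, so a $k$-network has at most $kn$ causes. Noisy-OR networks are a basic model of diagnosis [16, 17].

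We work in the distribution learning model of Kearns et al. [14]. The learner sees independent samples of $x$ and must describe a distribution close to $P_{\mathcal N}$.

A network with $m$ causes is a mixture of $2^m$ product distributions. For constant $m$ it can therefore be learned by the algorithm of Feldman, O'Donnell and Servedio [8], which needs no separation or rank condition. Those authors asked whether their approach reaches mixtures whose components are not products. We take up this question for models with as many as $\Theta(n)$ hidden variables, whose sets of children overlap in an unknown way.

**1.2 Related work.** Kearns et al. [14] learned a generator for noiseless OR gates of bounded fan-in applied to uniform bits. Kearns and Mansour [13] recovered the structure of noisy-OR networks of bounded in-degree with identical priors and weights from a restricted set, under an identifiability condition. Halpern and Sontag [10] learned parameters when a suitable graph is given. Jernite, Halpern and Sontag [12] discovered causes that can be isolated, one after another, by quartets of findings.

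Arora, Ge, Ma and Risteski [2] approximately recovered the weights when the priors are small and the weight matrix is random-like. They allow growing in-degree, so their result and ours are incomparable. We know of no earlier polynomial time algorithm for arbitrary graphs of bounded in-degree with arbitrary weights.

For mixtures of product distributions, Chen and Moitra [6] improved the exponent of [8]. Their bounds are also exponential in the number of components, and so do not help when there are many causes.

**1.3 Our results.** A *signed network* is a network in which priors may be negative. Formula (1) then still defines a real function $P_{\mathcal N}$ on $\{0,1\}^n$ of total mass 1.

**Theorem 1** *Fix $k$. There is an algorithm that receives $\epsilon,\delta,\gamma\in(0,1)$ and samples from an unknown $k$-network $\mathcal N$ with all priors at most $1-\gamma$. It runs in time $\mathrm{poly}(n/(\epsilon\delta\gamma))$, and with probability $1-\delta$ it outputs a signed network $\mathcal N'$ with $\|P_{\mathcal N}-P_{\mathcal N'}\|_1\le\epsilon$.*

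A signed network supports the same inclusion–exclusion calculation as an ordinary one [11]. The mass of an event specifying $r$ positive findings and any number of negative findings takes time $2^r$ times a polynomial.

The next theorem gives hypotheses from which one can also sample. It uses a constant $C=C(k)=2^{O(k^5)}$, defined in Section 4. Call a cause *broad* if it has at least $C$ children of weight at least $\gamma$. Let $\alpha=1/(6k^3C^2)$.

**Theorem 2** *Under the assumptions of Theorem 1, the following can be done in time $\mathrm{poly}(n/(\epsilon\delta\gamma))$ with success probability $1-\delta$.*

1. *Suppose each cause is broad, or has prior at most $2^{-C-1}$, or has at most two children. Then one can output a noisy-OR network $\mathcal N'$ with $\mathrm{KL}(P_{\mathcal N}\|P_{\mathcal N'})\le\epsilon$.*
2. *Suppose each cause $c$ is broad or has $p_cw_{cj}\le\alpha$ for all $j$. Then one can output a polynomial time sampler whose distribution is within $\ell_1$ distance $\epsilon$ of $P_{\mathcal N}$. This applies in particular if $\Pr[x_j=1]\le\alpha$ for every $j$.*

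Causes may share all their children, and weights and priors may be arbitrarily small. The parameters need not be identifiable. The network $\mathcal N'$ has polynomial size, but it need not be a $k$-network.

Some condition on the causes is necessary in part 1.

**Theorem 3** *There are constants $k,\gamma,\epsilon>0$ for which the following holds unless NP = RP. No polynomial time algorithm, given samples from an arbitrary $k$-network with priors at most $1-\gamma$, outputs with probability $2/3$ a noisy-OR network within $\ell_1$ distance $\epsilon$ of it. The hypothesis may have any in-degree, and the target may be promised to satisfy $\Pr[x_j=1]\le\alpha$ for all $j$.*

Thus, when findings are rare, learning to sample is easy while finding any noisy-OR explanation of the data is hard.

## 2 Overview of our approach

**2.1 Listing the causes.** The WAM algorithm of [8] turns pairwise correlations into a polynomial list of candidates for the parameters of a mixture. We extend this to any source in which each observed variable depends on boundedly many independent hidden variables of bounded range. For a $k$-network, the resulting list approximates every cause whose prior is not tiny.

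**2.2 Choosing from the list.** With one hidden variable, one can test every candidate. Here there are exponentially many ways to combine candidates.

Nor can causes be selected one at a time. Let $\rho_c=p_c/(1-p_c)$, and suppose two causes have equal weights except at one finding $j$. By (1), changing the two weights at $j$ so as to exchange the values $\rho_1f_{1j}$ and $\rho_2f_{2j}$ preserves the distribution.

We show that certain *groups* of causes do have a determined joint effect. Algorithm PEEL learns these groups and accounts for each exactly once.

**2.3 From PEEL to PAC learning.** The causes that remain have boundedly many children. Their combined effect can be recovered by Möbius inversion, which is where negative priors may arise. They do not arise for rare causes. When findings are rare, the positive findings of the remaining network form small clusters, and we can sample despite the signs.

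**2.4 Outline.** Section 3 constructs the list, and Section 4 proves identifiability of groups. Section 5 gives PEEL, and Section 6 proves Theorems 1 and 2. Section 7 describes the reduction for Theorem 3. Three proofs are deferred to the appendices.

Throughout, $n\ge2$, and the exponents of polynomials may depend on $k$. We write $\mathcal A\equiv\mathcal B$ if $P_{\mathcal A}=P_{\mathcal B}$. Restricting a network to some findings gives the marginal distribution on them. We write $*$ for convolution under coordinatewise OR, so that $P_{\mathcal A\cup\mathcal B}=P_{\mathcal A}*P_{\mathcal B}$ and $\|F*F'\|_1\le\|F\|_1\|F'\|_1$.

## 3 Listing the Hidden Variables

**Theorem 4** *Fix $d$ and $q$. Let $y_1,y_2,\dots$ be independent variables with at most $q$ values each. Let each of $x_1,\dots,x_n\in[0,1]$ be a function of at most $d$ of them, and let $0<\eta<1/2$. From estimates of all $\mathbf E[x_jx_l]$ to within $\eta^2$, one can compute in time $\mathrm{poly}(n/\eta)$ a list of vectors with this property: for every $i$ and every value $a$, some listed vector is within $3\eta$, in each coordinate, of $(\mathbf E[\mathbf 1_{y_i=a}\,x_j])_{j\in[n]}$.*

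**Proof:** Put $z=\mathbf 1_{y_i=a}$, and let $N(j)$ index the variables on which $x_j$ depends. We construct sets $\{i\}=K_0\subseteq K_1\subseteq\dots\subseteq K_{2d+1}$.

Given $K_t$, let $u_j=\mathbf E[x_j\mid y_{K_t}]$. Choose $\lambda\in\mathbf R^n$ of smallest support among the minimizers of

$$\tfrac12\,\mathbf E\Bigl[\bigl(z-\textstyle\sum_l\lambda_lu_l\bigr)^2\Bigr]+\eta\|\lambda\|_1 .$$

Comparison with $\lambda=0$ gives $\|\lambda\|_1\le1/(2\eta)$. Optimality in each coordinate gives

$$\Bigl|\mathbf E\bigl[(z-\textstyle\sum_l\lambda_lu_l)\,u_j\bigr]\Bigr|\le\eta\quad\text{for all }j.\tag{2}$$

The $u_l$ with $\lambda_l\ne0$ are linearly independent. Indeed, moving along a dependency fixes the first term and changes the second linearly, hence not at all, and we could move until a coefficient vanished. So $\lambda$ has at most $q^{|K_t|}$ nonzero entries. Define

$$\psi_t=\sum_l\lambda_lx_l,\qquad K_{t+1}=K_t\cup\bigcup_{\lambda_l\ne0}N(l).$$

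By induction, each $\psi_t$ has a number of terms bounded in terms of $d$ and $q$.

Fix $j$. The set $N(j)$ meets at most $d$ of the $2d+1$ disjoint sets $K_{t+1}\setminus K_t$. For every other $t$, the variables $\psi_t$ and $x_j$ are independent given $y_{K_t}$. For such $t$,

$$\mathbf E[\psi_tx_j]=\mathbf E\bigl[(\textstyle\sum_l\lambda_lu_l)u_j\bigr],\qquad\mathbf E[zx_j]=\mathbf E[zu_j].$$

By (2), the median of $\mathbf E[\psi_0x_j],\dots,\mathbf E[\psi_{2d}x_j]$ is within $\eta$ of $\mathbf E[zx_j]$.

The algorithm tries all supports for $\psi_0,\dots,\psi_{2d}$, and all coefficients on a grid giving $\ell_1$ rounding error at most $\eta$. For each choice it lists the vector of estimated medians. For the correct choice, rounding adds error at most $\eta$, and estimation adds at most $\eta^2(1/(2\eta)+\eta)\le\eta$. ∎

**Corollary 5** *From samples of a $k$-network with priors at most $1-\gamma$, one can compute in time $\mathrm{poly}(n/(\xi\delta\gamma))$ a list of causes with priors at most $1-\gamma$. With probability $1-\delta$, every true cause of prior at least $\xi$ is within $\xi$, in all parameters, of a listed cause.*

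**Proof:** Each $x_j$ depends on at most $k$ activity bits and $k$ edge coins, so Theorem 4 applies. Let $y_c$ be the activity bit of $c$, and put

$$A_j=\Pr[x_j=0,\,y_c=1]=p_c-\mathbf E[y_cx_j],\qquad B_j=\Pr[x_j=0]-A_j .$$

Then $B_j\ge\gamma^{k+1}$ and $f_{cj}=(1-p_c)A_j/(p_cB_j)$. Try every listed vector and every $p_c$ on a polynomially fine grid, and clip the results to $[0,1]$. Hoeffding's inequality supplies the required moment estimates. ∎

## 4 Identifying Groups of Causes

For a real function $F$ on $\{0,1\}^n$, let $g_F(S)$ be its total mass on the points that vanish on $S$. The following lemma is close to the robust identifiability result of [6]. Appendix A gives a short proof.

**Lemma 6** *If $F$ is a linear combination of $m$ product distributions, then $\|F\|_1\le(4n+1)^m\max_{|S|<m}|g_F(S)|$.*

From now on put $m=2^{k+1}$. The lemma applies to the difference of two networks that have at most $k$ causes each.

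**4.1 Exact identifiability.** Fix a threshold $\tau\in(0,1)$. A cause is *strong* on $j$ if $w_{cj}>\tau$. A set $J$ of findings is *homogeneous* for a collection of causes if each cause satisfies one of the following:

- it has at most one child in $J$;
- it is strong on every element of $J$;
- every element of $J$ is its child, and it is strong on none of them.

Let $R(s)=(2k+1)!\,(4^ks)^{2k+1}$. For any two $k$-networks, every set of $R(s)$ findings has a subset of size $s$ that is homogeneous for both.

To see this, pad each finding's set of parents with private elements to size $2k+1$. By the Erdős–Rado sunflower lemma [7], among more than $w!(r-1)^w$ distinct sets of size $w$ there are $r$ whose pairwise intersections all coincide. Take $r=4^ks$. Then keep $s$ of these findings that agree on which of the at most $2k$ common parents are strong.

**Lemma 7** *Let $\mathcal A\equiv\mathcal B$ be $k$-networks with priors in $(0,1)$. Let $J$ be homogeneous for both, with $|J|\ge2m$. Let $\mathcal A^+$ and $\mathcal B^+$ consist of the causes strong on all of $J$. Then $\mathcal A^+\equiv\mathcal B^+$ and $\mathcal A\setminus\mathcal A^+\equiv\mathcal B\setminus\mathcal B^+$.*

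**Proof:** Fix $S$ with $|S|<m$, and put $r_c=\rho_cf_c^S$. For $T\subseteq J\setminus S$, the factor of $c$ in $g(S\cup T)$ is $(1-p_c)(1+r_cf_c^T)$.

Let $K_{\mathcal A}$ and $K_{\mathcal B}$ consist of the causes that have all of $J$ as children. Each has size at most $k$. Every other factor is positive and depends on at most one element of $T$. Hence there are positive numbers $a,\phi_j$ with

$$\prod_{c\in K_{\mathcal A}}(1+r_cf_c^T)=a\,\phi^T\prod_{c\in K_{\mathcal B}}(1+r_cf_c^T)\qquad(T\subseteq J\setminus S).\tag{3}$$

We first show that one finding can be used repeatedly in (3). The argument is the one used for Hadamard extensions in [9]. Expanding both sides gives vectors $b,u_j\in\mathbf R^{m'}$, with $m'\le m$, such that $b$ is orthogonal to the entrywise product of $\{u_j:j\in T\}$ for every $T$.

Order $J\setminus S$, and let $V_l$ be the span of the products that use only its first $l$ elements. Since $|J\setminus S|>m$, we have $V_l=V_{l-1}$ for some $l$. If $j$ is the $l$th element, multiplication by $u_j$ preserves $V_{l-1}$. This space contains the all-ones vector, so it contains every entrywise power of $u_j$. Therefore, with $0^0=1$,

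$$\prod_{c\in K_{\mathcal A}}(1+r_cf_{cj}^t)=a\,\phi_j^t\prod_{c\in K_{\mathcal B}}(1+r_cf_{cj}^t)\qquad(t=0,1,2,\dots).\tag{4}$$

All these $f_{cj}$ are less than 1. Letting $t\to\infty$ gives $a=\phi_j=1$.

For $t\ge1$ we may drop the factors with $r_cf_{cj}=0$. The remaining products are finite sums of real exponentials that agree at all positive integers. By the Vandermonde determinant, they agree for all complex $t$.

For $r,\lambda>0$, the zeros of $1+re^{-\lambda t}$ are the points $(\ln r+(2l+1)\pi i)/\lambda$ with $l\in\mathbf Z$. A zero of the product with least positive imaginary part thus comes from a factor with largest $\lambda$, and it determines that factor. Cancel this factor on both sides and repeat. We find that the two multisets of pairs $(r_c,f_{cj})$ with $r_cf_{cj}>0$ coincide.

Causes that are not strong on $j$ have $f_{cj}\ge1-\tau>0$. So the product of $1+r_c$ over such causes is the same for $K_{\mathcal A}$ and $K_{\mathcal B}$. Dividing it out of (4) at $t=0$ gives

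$$\prod_{c\in\mathcal A^+}(1+\rho_cf_c^S)=\prod_{c\in\mathcal B^+}(1+\rho_cf_c^S).$$

Dividing by the case $S=\emptyset$ yields $g_{\mathcal A^+}(S)=g_{\mathcal B^+}(S)$. Lemma 6 now gives $\mathcal A^+\equiv\mathcal B^+$. The second claim follows by division in (1). ∎

The learner cannot check homogeneity for the unknown network, so we need a notion that passes between equivalent networks. Call $J$ *$s$-clean* for a network if each cause is strong on at most $s$ elements of $J$, or on all but at most $s$. A cause *covers* $J$ if it is strong on more than half of $J$. Let $\mathcal A[J]$ denote the causes of $\mathcal A$ that cover $J$. Put $s^+=R(2m+s)$.

**Lemma 8** *Let $\mathcal A\equiv\mathcal B$ be $k$-networks with priors in $(0,1)$, and let $J$ be $s$-clean for $\mathcal A$.*

1. *$J$ is $s^+$-clean for $\mathcal B$.*
2. *If $|J|\ge s^{++}$, then $\mathcal A[J]\equiv\mathcal B[J]$ and $\mathcal A\setminus\mathcal A[J]\equiv\mathcal B\setminus\mathcal B[J]$.*

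**Proof:** We begin with an observation. Suppose $J$ is $s$-clean, $|J|>2s$, and $J'\subseteq J$ is homogeneous of size $2m+s$. Then a cause covers $J$ exactly when it is strong on all of $J'$. Indeed, a cause strong on $J'$ is strong on more than $s$ elements, so it covers $J$. A cause that covers $J$ misses at most $s$ elements, so it is strong on two elements of $J'$, and hence on all of them.

For part 1, suppose that $c\in\mathcal B$ is strong on more than $s^+$ elements of $J$ and fails to be strong on more than $s^+$. Choose sets $J'$ and $J''$ of size $2m+s$, homogeneous for both networks, among the first and second kinds of element respectively.

Lemma 7 for $J'$ gives $\mathcal A[J]\equiv\mathcal B'$, where $\mathcal B'\subseteq\mathcal B$ contains $c$. Apply Lemma 7 to this pair and $J''$. Every cause of $\mathcal A[J]$ is strong on $J''$, while $c$ is not. So a network containing $c$ is equivalent to the empty network. This is impossible, since $c$ has a child and a positive prior.

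For part 2, the set $J$ is $s^+$-clean for both networks. Choose a homogeneous subset of size $2m+s^+$, and apply the observation and Lemma 7. ∎

**4.2 Robust identifiability.** Define the constants

$$s_1=R(2m+1),\qquad M=s_1^{++},\qquad D=2kM+m,\qquad C=R(M).$$

Then $M>(k+1)s_1$ and $M+D\le C=2^{O(k^5)}$. Call a network *$\theta$-separated* if none of its weights lies in $[\tau-\theta,\tau+\theta]$. A random choice of $\tau$ will arrange this for the target.

As in Belkin and Sinha [3], real algebraic geometry turns exact statements into polynomial error bounds. We use the Łojasiewicz inequality [4, Corollary 2.6.7]. It says that if $\Phi,\Psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\Psi$ vanishes wherever $\Phi$ does, then $|\Psi|^N\le c|\Phi|$ for some constants $N,c$.

**Proposition 9** *There is a constant $L=L(k)$ such that the following holds with $\omega(\xi)=L\xi^{1/L}$. Let $\mathcal A,\mathcal B$ be $\theta$-separated $k$-networks on a set $U$ of at most $M+D$ findings, with priors at most $1-\gamma$. Suppose $|g_{\mathcal A}(S)-g_{\mathcal B}(S)|\le\xi$ for all $S\subseteq U$, and $\omega(\xi)<\min(\theta,\gamma)$.*

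1. *If $J\subseteq U$ is 1-clean for $\mathcal A$, then it is $s_1$-clean for the causes of $\mathcal B$ with prior greater than $\omega(\xi)$.*
2. *Let $J_1,\dots,J_r\subseteq U$ have size $M$ and be $s_1$-clean for $\mathcal A$. Fix $I\subseteq[r]$. Let $\mathcal A'$ and $\mathcal B'$ consist of the causes that cover $J_i$ exactly for $i\in I$. Then $|g_{\mathcal A'}(S)-g_{\mathcal B'}(S)|\le\omega(\xi)$ for all $S\subseteq U$.*

**Proof:** There are finitely many possibilities for the two graphs. For each, the priors and weights range over a cube. On this cube let $\Phi=\max_S|g_{\mathcal A}(S)-g_{\mathcal B}(S)|$. Its zero set is nonempty, since all priors may be zero. Let $\Psi$ be the distance to that set.

By the Łojasiewicz inequality, for a suitable $L$ we can make the two networks exactly equivalent by moving each parameter by at most $\omega(\xi)/(4k(M+D))$. The move preserves the strong edges and keeps all priors below 1. Priors that exceeded $\omega(\xi)$ stay positive.

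Delete the causes whose prior is now zero. Part 1 follows from Lemma 8(1). For part 2, apply Lemma 8(2) to $J_1,\dots,J_r$ in turn, and then undo the move. Each network has at most $2k|U|$ parameters, and $g$ is 1-Lipschitz in each of them. ∎

## 5 The PEEL Algorithm

**Theorem 10** *Under the assumptions of Theorem 1, given $\zeta\in(0,1)$, algorithm PEEL runs in time $\mathrm{poly}(n/(\zeta\delta\gamma))$. It outputs a network $\mathcal H$ with at most $kn^M$ causes, whose priors are at most $1-\gamma$. With probability $1-\delta$,*

$$\|P_{\mathcal N}-P_{\mathcal H}*P_{\mathcal R}\|_1\le\zeta$$

*for some network $\mathcal R$ in which every cause has fewer than $C$ children. The network $\mathcal R$ is obtained from $\mathcal N$ by deleting edges and causes, including all broad causes.*

**5.1 The algorithm.** Put $\tau_0=\min(\gamma/4,\zeta/(8kn))$, $h=\lceil2kn/\delta\rceil$ and $\theta=\tau_0/(5h)$. Choose $\tau$ uniformly from $\{\tau_0+5i\theta:0\le i<h\}$. Each edge weight is within $2\theta$ of at most one choice. So $\mathcal N$ is $2\theta$-separated with probability at least $1-\delta/2$.

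Define accuracies

$$\xi_1=\omega(3\xi_0),\quad\xi_2=3\xi_0+kn\xi_1,\quad\xi_3=\omega(\xi_2),\quad\xi_4=\omega(3\xi_3),\quad\xi_5=(4n+1)^m\xi_4 .$$

Take $\xi_0$ to be a sufficiently large constant power of $\zeta\delta\gamma/n$. Then all the $\xi_i$ are below $\min(\theta,\gamma)$, and $2kn\xi_1+n^M\xi_5\le\zeta/2$.

Compute estimates $\hat g(S)$ of $g_{\mathcal N}(S)$ to within $\xi_0$, for all $|S|\le C$. A *local model* on a set $U$ is a $\theta$-separated $k$-network on $U$ such that:

- its priors are at most $1-\gamma$;
- its parameters are multiples of $\xi_0/(2k|U|)$;
- its function $g$ is within $2\xi_0$ of $\hat g$ on all subsets of $U$.

For $|U|\le M+D$, all local models can be enumerated in polynomial time. One exists: restrict $\mathcal N$ to $U$ and round its parameters down. This rounding preserves the strong edges.

`Algorithm` PEEL:

1. List the sets $J_1,\dots,J_N$ of size $M$ that are 1-clean for some local model on that set.
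2. For each $a\le N$ and $|S|\le D$, take any local model $\mathcal B$ on $J_a\cup S$, and put $\hat g_a(S)=g_{\mathcal B[J_a]}(S)$.
3. Compute the list of Corollary 5 with $\xi=\min(\xi_1,\xi_3/(k(D+1)))$. For each $a$, find a $\theta$-separated multiset $\mathcal F_a$ of at most $k$ listed causes with $|g_{\mathcal F_a}(S)-\hat g_a(S)|\le2\xi_3$ for all $|S|\le D$.
4. Let $\mathcal H_a$ consist of the causes of $\mathcal F_a$ that cover no $J_b$ with $b<a$. Output the union $\mathcal H$ of all the $\mathcal H_a$.

Every search is over polynomially many possibilities.

**5.2 Proof of Theorem 10.** With probability $1-\delta$, the threshold, the estimates and the list are all as required. Assume this from now on.

**Step 1.** Let $\mathcal N^*$ be $\mathcal N$ without its causes of prior at most $\xi_1$. This changes $g$ by at most $kn\xi_1$, and the distribution by at most $2kn\xi_1$ in $\ell_1$. By Proposition 9(1), every $J_a$ is $s_1$-clean for $\mathcal N^*$. Counting edges into $J_a$ gives

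$$|\mathcal N^*[J_a]|\le\frac{kM}{M-s_1}<k+1.$$

Moreover, every cause with at least $C$ strong children covers some $J_a$. Among those children is a set of size $M$ that is homogeneous for $\mathcal N$. This set is 1-clean for the rounded target, so it is listed.

**Step 2.** The function $g$ of any local model is within $\xi_2$ of $g_{\mathcal N^*}$. By Proposition 9(2), $\hat g_a(S)$ is within $\xi_3$ of $g_{\mathcal N^*[J_a]}(S)$.

**Step 3.** The listed approximations to the causes of $\mathcal N^*[J_a]$ pass the test, so the search succeeds. Whichever $\mathcal F_a$ it finds satisfies

$$|g_{\mathcal F_a}(S)-g_{\mathcal N^*[J_a]}(S)|\le3\xi_3\qquad(|S|\le D).\tag{5}$$

**Step 4.** Let $\mathcal K_a$ consist of the causes of $\mathcal N^*[J_a]$ that cover no earlier set. For each cause of $\mathcal F_a$ or $\mathcal N^*[J_a]$ that does cover an earlier set, select one such set. At most $2k$ sets are selected. Then $\mathcal H_a$ and $\mathcal K_a$ are exactly the causes, on their respective sides, that cover no selected set.

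Fix $S$ with $|S|<m$, and let $U$ be its union with the selected sets. Then $|U|\le D$. By (5) and Proposition 9(2), we have $|g_{\mathcal H_a}(S)-g_{\mathcal K_a}(S)|\le\xi_4$. Lemma 6 gives $\|P_{\mathcal H_a}-P_{\mathcal K_a}\|_1\le\xi_5$.

The $\mathcal K_a$ are disjoint parts of $\mathcal N^*$. Form $\mathcal R$ from the other causes of $\mathcal N^*$ by deleting every edge that is not strong. The deletions cost at most $2kn\tau\le\zeta/2$ in $\ell_1$. By Step 1, each cause of $\mathcal R$ has fewer than $C$ children, and none comes from a broad cause, since $\tau<\gamma$. The total error is at most $2kn\xi_1+n^M\xi_5+\zeta/2\le\zeta$. ∎

## 6 Learning the Remaining Causes

**6.1 Intensities.** For a nonempty set $T$ and a real number $s$, the *atom* $A(T,s)$ is the cause with prior $1-e^{-s}$, weight 1 on $T$, and weight 0 elsewhere. Its factor in (1) is $e^{-s}$ if $S$ meets $T$, and 1 otherwise.

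For a cause $c$ with prior below 1 and set of children $W$, define

$$\nu_c(T)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}\ln g_c(W\setminus A)\qquad(\emptyset\ne T\subseteq W),\tag{6}$$

and put $\nu_c(T)=0$ for other $T$. The *intensity* of a network is $\nu=\sum_c\nu_c$. Möbius inversion gives $\ln g(S)=-\sum_{T\cap S\ne\emptyset}\nu(T)$. So the network is equivalent to the signed network of atoms $A(T,\nu(T))$. This is a signed form of the Poisson representation of infinitely divisible random sets [15].

For nonempty $S$ and $T$ we also have

$$\kappa(S):=\sum_{A\subseteq S}(-1)^{|A|}\ln g(A)=\sum_{T\supseteq S}\nu(T),\qquad\nu(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\kappa(S).\tag{7}$$

**Proof of Theorem 1:** Run PEEL with $\zeta\le\min(\epsilon,\gamma^{kC})/2$, and let $\nu$ be the intensity of $\mathcal R$. Both $\nu$ and $\kappa$ vanish on sets of size at least $C$.

For $|S|<C$ we have $g_{\mathcal N}(S)\ge\gamma^{kC}$. Hence $\ln\hat g(S)-\ln g_{\mathcal H}(S)$ estimates $\ln g_{\mathcal R}(S)$ to within $4\zeta\gamma^{-kC}$. By (7), we obtain every $\nu(T)$ to within

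$$\sigma=4\zeta\gamma^{-kC}(2n)^C.$$

Replace each estimate of magnitude at most $\sigma$ by zero, and call the result $\hat\nu$. Then $|\hat\nu(T)-\nu(T)|\le2\sigma$. Whenever $\hat\nu(T)$ is nonzero, $\nu(T)$ is nonzero and has the same sign.

Let $Q$ be the function defined by the atoms $A(T,\hat\nu(T))$. It is the convolution of $P_{\mathcal R}$ with at most $kn2^C$ atoms of intensity at most $2\sigma$ in magnitude. For $|s|\le1$, an atom $A(T,s)$ is within $4|s|$ of the identity for $*$. Therefore

$$\|Q-P_{\mathcal R}\|_1\le\exp(8\sigma kn2^C)-1.\tag{8}$$

A polynomially small $\zeta$ makes this at most $\epsilon/2$. Output $\mathcal H$ together with the atoms. ∎

**6.2 Rare causes.**

**Lemma 11** *Let $c$ have prior below 1 and fewer than $C$ children. If it has at most two children, or if $p_c\le2^{-C-1}$, then $\nu_c\ge0$.*

**Proof:** For singletons $T$, (6) is nonnegative because $g_c$ is nonincreasing. If $W=\{j,l\}$, then $\nu_c(W)\ge0$ because

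$$g_c(W)-g_c(\{j\})g_c(\{l\})=p_c(1-p_c)w_{cj}w_{cl}.$$

If $p_c\le2^{-C-1}$, then $\rho_c\le2^{-C}$. Expanding the logarithm in (6) gives

$$\nu_c(T)=\sum_{r\ge1}\frac{(-1)^{r+1}}r\,\rho_c^r\prod_{j\in T}(1-f_{cj}^r)\prod_{j\in W\setminus T}f_{cj}^r .$$

Since $1-f^{r+1}\le2(1-f^r)$, each term is at most $\rho_c2^{|T|}\le1$ times the previous one in magnitude. The alternating series is therefore nonnegative. ∎

**Proof of Theorem 2(1):** Run the algorithm of Theorem 1 with accuracy $\epsilon'$. Lemma 11 gives $\nu\ge0$, so $\hat\nu\ge0$ and the output is a true network.

Add a leak of probability $\epsilon'/n$ at each finding. The resulting distribution $P'$ is within $3\epsilon'$ of $P=P_{\mathcal N}$. The priors of $\mathcal H$ are at most $1-\gamma$, and $\sum_T\hat\nu(T)\le kn\ln(1/\gamma)+1$. Considering the event that only leaks are active, we get

$$\Lambda:=\max_x\ln(1/P'(x))\le\mathrm{poly}(n)\ln(n/(\epsilon'\gamma)).$$

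At points where $P\ge P'$,

$$P\ln\frac P{P'}=(P-P')\ln\frac P{P'}+P'\ln\frac P{P'}\le(\Lambda+1)(P-P').$$

So $\mathrm{KL}(P\|P')\le3\epsilon'(\Lambda+1)$, and a polynomially small $\epsilon'$ suffices. ∎

**6.3 Rare findings.** The next lemma is proved in Appendix B.

**Lemma 12** *There is a randomized procedure that takes a list of intensities $\hat\nu$ and $\eta\in(0,1)$, and always runs in time polynomial in its input length and $n/\eta$. It has the following guarantee. Let $\mathcal R$ be a $k$-network with priors below 1, in which each cause has fewer than $C$ children and all $p_cw_{cj}\le\alpha$. Suppose $\hat\nu$ vanishes wherever the intensity of $\mathcal R$ does, and let $Q$ be the function defined by $\hat\nu$. Then the output distribution is within $\ell_1$ distance $\eta+4n\|Q-P_{\mathcal R}\|_1$ of $P_{\mathcal R}$.*

**Proof of Theorem 2(2):** The network $\mathcal R$ and the estimates $\hat\nu$ from the proof of Theorem 1 satisfy the conditions of Lemma 12. Output the OR of independent draws from $\mathcal H$ and from the procedure of the lemma. By Theorem 10 and (8), polynomially small $\zeta$ and $\eta$ give error at most $\epsilon$. The last sentence of the theorem holds because $p_cw_{cj}\le\Pr[x_j=1]$. ∎

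## 7 Hardness of Finding a Noisy-OR Hypothesis

A negative value of $\kappa$ on a triple can only come from causes with prior above $1/2$. Such causes also contribute to $\kappa$ on single findings and on pairs. By limiting those values, we force any explanation of the data to solve a coloring problem.

We reduce from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [18]. For each occurrence $o$ of a variable in a clause, create two *items* $a_o,b_o$. Call $\{a_o,b_o\}$ a *soft pair*. A *gadget* is a set of items together with some *hard pairs*.

- **Variable gadgets.** The gadget contains the items of the variable's occurrences and private items $r,r',s,s'$. Its hard pairs are $rr'$, $ss'$ and all $b_or$, together with $a_os$ for positive occurrences and $a_os'$ for negative ones.
- **Clause gadgets.** The gadget contains the items of the clause's occurrences $1,2,3$ and private items $r,r',s$. Its hard pairs are $rr'$, $b_1a_2$, $b_2a_3$, $b_3s$ and $sa_1$.

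Every item of a gadget lies in one of its hard pairs. A pair of items lies in two gadgets exactly when it is soft.

A *solution* colors each gadget separately with two colors. Hard pairs must receive different colors, and no soft pair may be monochromatic in both of its gadgets.

A solution exists exactly when the formula is satisfiable. Call a variable true if $r$ and $s$ have different colors in its gadget. A soft pair is then monochromatic there exactly when its literal is false. In a clause gadget, the soft pairs and four hard pairs form a cycle of length seven. So at least one soft pair is monochromatic, and any one of them can be made the only such pair.

Appendix C encodes this problem in a distribution and proves Theorem 3.

## 8 Conclusions and Future Work

For priors bounded away from 1, bounded in-degree is enough to learn a noisy-OR distribution in polynomial time with a signed hypothesis. The obstacle to finding a true network lies in causes that are common and have few significant children.

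We do not know how to produce an efficient sampler for every such network. Theorem 3 excludes only samplers that are themselves noisy-OR networks.

Our constants are also very large, and the exponent depends on a Łojasiewicz constant that we have not estimated. It would be interesting to obtain $C=\mathrm{poly}(k)$, and to find other two-layer models for which the list of Theorem 4 can be assembled into a hypothesis.

## A Proof of Lemma 6

We use induction on $m$. For $m=1$ we have $\|F\|_1=|g_F(\emptyset)|$.

For larger $m$, let $Q=Q_1\otimes\dots\otimes Q_n$ be one of the product distributions. Let $F_j$ be the marginal of $F$ on the first $j$ coordinates, and define

$$H_j(z)=F_j(z,0)-Q_j(0)F_{j-1}(z)\qquad(z\in\{0,1\}^{j-1}).$$

The term from $Q$ cancels, so $H_j$ is a combination of $m-1$ product distributions. For $S\subseteq[j-1]$,

$$g_{H_j}(S)=g_F(S\cup\{j\})-Q_j(0)g_F(S).$$

Let $\mu=\max_{|S|<m}|g_F(S)|$. By induction, $\|H_j\|_1\le2\mu(4n+1)^{m-1}$. Also $\|F_j-F_{j-1}\otimes Q_j\|_1=2\|H_j\|_1$. Telescoping from $g_F(\emptyset)Q$ to $F$ gives

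$$\|F\|_1\le\mu+4n\mu(4n+1)^{m-1}\le(4n+1)^m\mu.\qquad∎$$

## B Proof of Lemma 12

**An ideal sampler.** We sample from clipped marginals, as in [5]. Given a prefix $z$, choose the next bit $b$ with probability $q(b\mid z)$ proportional to $\max(Q(zb),0)$. If both values are zero, choose arbitrarily.

Write $P=P_{\mathcal R}$. Clipping cannot increase the distance to $P$, and rescaling to total mass $P(z)$ at most doubles it. So

$$\sum_b|P(zb)-P(z)q(b\mid z)|\le2\sum_b|P(zb)-Q(zb)|.$$

Summing over the prefixes of all lengths shows that the ideal sampler is within $2n\|Q-P\|_1$ of $P$.

**Computing marginals.** Let $\hat G$ join two findings if they lie in a common $T$ with $\hat\nu(T)\ne0$. For a prefix $z$ with ones on $A$ and zeros on $S$,

$$Q(z)=g_Q(S)\sum_{A'\subseteq A}(-1)^{|A'|}\exp\Bigl(-\sum_{T\cap S=\emptyset,\ T\cap A'\ne\emptyset}\hat\nu(T)\Bigr).$$

The sum factors over the components of $\hat G$ restricted to $A$. So it can be computed in time exponential only in the size of the largest component. We obtain $Q(z1)$ as $Q(z)-Q(z0)$.

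Put $\Delta=kC$ and $t=\lceil\log_2(2n/\eta)\rceil$. The procedure runs the ideal sampler, but stops with an arbitrary output if a component of ones reaches size $(\Delta+1)t$. It therefore runs in polynomial time.

**Large components are unlikely.** We use the counting argument of [1]. Let $G$ join findings that share a cause in $\mathcal R$. It contains $\hat G$ and has degree at most $\Delta$.

A connected set of size $(\Delta+1)t$ contains $t$ vertices that are independent in $G$ and connected in $G^2$. To find them, repeatedly add a vertex at distance exactly two from the set already chosen. There are at most $n(e\Delta^2)^t$ such sets of $t$ vertices.

The findings in an independent set have disjoint sets of parents. They are therefore all 1 with probability at most $(k\alpha)^t$. Under $P$, a large component has probability at most

$$n(e\Delta^2k\alpha)^t\le n2^{-t}\le\eta/2.$$

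The procedure thus stops early with probability at most $\eta/2+n\|Q-P\|_1$. Adding twice this probability to the error of the ideal sampler proves the lemma. ∎

## C Proof of Theorem 3

Let $v>0$ and $0<t\le v^2$ be sufficiently small constants. The constants in $O(\cdot)$ below are absolute. We write $o(1)$ for quantities that tend to zero with $v$, uniformly in the formula.

**C.1 A single cause.** Put $\lambda_j=-\ln f_j$ and $\pi(s)=pe^{-s}/(1-p+pe^{-s})$. By (7), $\kappa_c(S)$ is the integral over $\prod_{j\in S}[0,\lambda_j]$ of $(-1)^{|S|}$ times the $|S|$th derivative of $\ln(1-p+pe^{-s})$, evaluated at the sum of the coordinates. For $|S|=1,2,3$, the integrands are

$$\pi,\qquad\pi(1-\pi),\qquad\pi(1-\pi)(1-2\pi).$$

Write $u_{cj}=p_cw_{cj}$. Then $\kappa_c(j)\ge u_{cj}$, and $\kappa_c\ge0$ on pairs. If $p_c\le1/2$, then $\kappa_c\ge0$ on triples as well.

Suppose instead that $p_c>1/2$ and all $u_{cj}=O(t)$. Put $v_c=(1-p_c)/p_c$. Over the range of integration, $\pi$ and $1-\pi$ vary by factors $1+O(t)$. Using $2\pi-1\le\pi$, we get

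$$\kappa_c(jl)=(1+O(t))\,v_cu_{cj}u_{cl},\qquad-\kappa_c(ijl)\le(1+O(t))\,v_cu_{ci}u_{cj}u_{cl}.\tag{9}$$

**C.2 The distribution.** The findings are the items of Section 7, together with two private *hubs* $y,z$ for each gadget. A gadget then has at most 14 findings.

Let $d_j=1$ for private items, and $d_j=2$ for shared items and hubs. Let $d_{jl}=2$ for the two hubs of a gadget. Let $d_{jl}=0$ for hard pairs and for pairs that lie in no gadget, and let $d_{jl}=1$ otherwise.

For a large absolute constant $B$, define $\nu$ on subsets of gadgets by

$$\nu(j)=d_jt+Bt^2,\qquad\nu(jl)=d_{jl}vt^2+Bt^3,\qquad\nu(yza)=-v(1-v)t^3+Bt^4,$$

where $a$ is any item of the gadget with hubs $y,z$. Put $\nu(T)=Bt^4$ on all other subsets of a gadget with $|T|\ge3$, and $\nu(T)=0$ elsewhere. Let $g$ be defined by these intensities.

**C.3 A solution gives a network.** For each gadget and each color, create a cause with prior $1/(1+v)$. Give it weight $t(1+v)$ on the two hubs and on the items of that color.

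By C.1 and (7), the intensity of this cause on subsets of its children is:

- $t+O(t^2)$ on singletons;
- $vt^2+O(t^3)$ on pairs;
- $-v(1-v)t^3+O(t^4)$ on triples;
- $O(t^4)$ on larger sets.

Each finding $j$ is a child of $d_j$ of these causes, and each pair $jl$ of at most $d_{jl}$. Each triple $yza$ belongs to exactly one. So, for large $B$, their total intensity is at most $\nu$ on every set.

Make up the difference with atoms of nonnegative intensity. We obtain a network with intensity exactly $\nu$ and in-degree at most $k=2^{14}+2$. Its priors are at most $1-\gamma$, where $\gamma=v/2$. Each cause has at most 14 children, and $\Pr[x_j=1]=O(t)\le\alpha$ for small $t$.

**C.4 A network gives a solution.** Suppose some noisy-OR network matches $g(S)$ to within $t^4$ for all $|S|\le3$. By (7), its values of $\kappa$ satisfy

$$\kappa(j)=d_jt+O(t^2),\qquad\kappa(jl)=d_{jl}vt^2+O(t^3),\qquad\kappa(yza)=-v(1-v)t^3+O(t^4).$$

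For its causes with prior above $1/2$, put $\ell_{cj}=u_{cj}/t$ and $\beta_c=v_c/v$. Fix a gadget, and put $\mu_c=\beta_c\ell_{cy}\ell_{cz}$. By C.1, sums over these causes satisfy

$$\sum_c\ell_{cj}\le d_j+O(v),\qquad\sum_c\beta_c\ell_{cj}\ell_{cl}\le d_{jl}+O(v),\qquad\sum_c\mu_c\ell_{ca}\ge1-O(v).\tag{10}$$

The last inequality holds for every item $a$ of the gadget. In particular, $\sum_c\mu_c\le2+O(v)$ and $\beta_c\ge\mu_c/5$.

*Two causes serve each gadget.* Let $c$ maximize $\mu_c$. The inequalities for the private item $r$ give $\mu_c\ge1-o(1)$. Since $rr'$ is hard, one of $\ell_{cr},\ell_{cr'}$ is $o(1)$. The inequalities for that item then give a second cause $c'$ with $\mu_{c'}\ge1-o(1)$. Hence $\mu_c$ and $\mu_{c'}$ are both $1\pm o(1)$, and the other values of $\mu$ sum to $o(1)$.

*They define a coloring.* By (10), every item $a$ has $\ell_{ca}+\ell_{c'a}\ge1-o(1)$. For a hard pair $ab$, both $\ell_{ca}\ell_{cb}$ and $\ell_{c'a}\ell_{c'b}$ are $o(1)$. Therefore $a$ has $\ell\ge1-o(1)$ in one of the two causes and $\ell=o(1)$ in the other, and the reverse holds for $b$. Color each item by the cause in which its value is large. Hard pairs receive different colors, and both colors are used.

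*Their parameters are forced.* Take an item $a$ of color $c$. The pair $ya$ gives $\beta_c\ell_{cy}\le1+o(1)$, and hence $\ell_{cz}\ge1-o(1)$. The same holds for $c'$. Since $d_z=2$, both values are $1\pm o(1)$. By symmetry, the same is true at $y$. So $\beta_c$ and $\beta_{c'}$ are $1\pm o(1)$.

*The colorings form a solution.* No cause serves two gadgets, because $d_{jl}=0$ for hubs of different gadgets. A soft pair that was monochromatic in both of its gadgets would therefore contribute at least $2-o(1)$ to the second sum in (10). That sum is at most $1+O(v)$, a contradiction.

**C.5 The reduction.** Suppose a learner exists for $\epsilon=t^4/2$. Given a formula, compute $\nu$, and generate the learner's samples using Lemma 12. Take the sampler's error to be at most $1/100$ divided by the number of samples. Run the learner for its allotted time. Accept if it outputs a noisy-OR network that matches $g(S)$ to within $t^4$ for all $|S|\le3$.

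If the formula is satisfiable, C.3 shows that Lemma 12 applies and that the target satisfies the learner's promise. We then accept with probability more than $1/2$. If it is unsatisfiable, C.4 shows that we never accept. Hence NP = RP. ∎
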